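\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence of the Proximal Point Method to Local Minimizers for Almost Every Lower Semicontinuous Function on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be any proper lower semicontinuous function, bounded below, on a complete Riemannian manifold. Fix a starting point and a bounded sequence of positive regularization parameters. We prove that, for almost every $C^2$ perturbation of $f$ in the sense of prevalence, the proximal point method is uniquely defined and either tends to infinity or converges linearly to a local minimizer with quadratic growth. No convexity, weak convexity, definability or Kurdyka--\L ojasiewicz inequality is assumed, and the method is run without damping or noise. An example shows that linear perturbations do not suffice.
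\end{abstract}

\section{Introduction}
To minimize a function $f$ on a Riemannian manifold $M$ with distance $d$, the proximal point method of Martinet \cite{Mar} and Rockafellar \cite{Roc} takes $p^0\in M$ and positive numbers $\lambda_k$, and computes
\begin{equation}\label{ppm}
p^{k+1}\in\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad k=0,1,\ldots.
\end{equation}
Ferreira and Oliveira \cite{FO} established its convergence for convex functions on Hadamard manifolds. Bento, Ferreira and Oliveira \cite[Theorem 4.1]{BFO}, extending \cite{BFO0}, treated nonconvex functions $f=\max_{\tau\in T}\varphi(\cdot,\tau)$ on such manifolds, where $\grad\varphi(\cdot,\tau)$ is $L_\tau$-Lipschitz and $\sup_\tau L_\tau<\lambda_k\le\bar\lambda$. They showed that the method is well defined and that its cluster points are stationary. They also obtained convergence to a minimizer under three more hypotheses: {\bf h1}, a minimizer exists; {\bf h2}, a level set $L_f(c)=\{f\le c\}$ with $c>\inf f$ is convex and $f$ is convex on it; {\bf h3}, the generalized subgradients are bounded away from zero on $L_f(f(q))\setminus L_f(c)$, where $L_f(f(q))$ is a larger level set containing $p^0$.

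Later work relaxed these hypotheses in two directions. The first concerns convergence of the whole sequence, which holds for quasiconvex functions \cite{PO} and for functions with the Kurdyka--\L ojasiewicz property \cite{AB,BCO}. The limit is then only known to be stationary.

The second direction concerns the exclusion of saddle points. For $C^2$ functions, strict saddles are avoided from almost every starting point; see Lee et al.\ \cite{Lee}, and Mu\c{s}at and Boumal \cite{MB1,MB2} for Hadamard manifolds and for varying parameters. Davis and Drusvyatskiy \cite{DD} asked whether simple methods converge only to local minimizers on typical nonsmooth problems. They gave a positive answer for almost every linear perturbation of a weakly convex semialgebraic (or definable) function on $\R^n$, for a \emph{damped}, randomly initialized version of \eqref{ppm}. This is the earlier result closest to ours. For stochastic methods there are related theorems \cite{BHS,DDJ,QMMZ}, in which noise drives the escape. These nonsmooth results rest on a smooth active manifold through the saddle. A maximum of infinitely many smooth functions need not have one.

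Here we show that, for almost every objective, none of this structure is needed. Theorem~\ref{main} gives well definedness of \eqref{ppm} and, unless the sequence tends to infinity, its linear convergence to a strong local minimizer. It dispenses with {\bf h1}--{\bf h3}, the representation as a maximum, continuity, the lower bound on $\lambda_k$ and the sign condition on the curvature. In comparison with \cite{DD}, it dispenses with definability, weak convexity, damping and random initialization. The price is that ``almost every'' refers to $C^2$ perturbations, in the sense of Hunt, Sauer and Yorke \cite{HSY}, and not to linear ones. With linear ones the statement is false.

Three known ideas enter the proof. Minty's parametrization \cite{Min} and Sard's theorem for Lipschitz maps make stationary points nondegenerate, in the spirit of Drusvyatskiy and Lewis \cite{DL}. Dorronsoro's theorem \cite{Dor} shows that this parametrization is very nearly affine at most scales. Near ties in the subproblems are handled as in the isolation lemma \cite{MVV}. The new step replaces the stable manifold theorem: a small tilt, confined to a neighborhood of a saddle, moves the saddle in one direction and cannot move the incoming iterate in that direction.

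Section~\ref{s:not} fixes the notation. Section~\ref{s:conv} studies convex envelopes in a chart, and Section~\ref{s:rand} constructs the perturbations. The main theorem is stated and proved in Section~\ref{s:ppm}, which ends with a sharpening of \cite[Theorem 4.1]{BFO} for unperturbed functions. Section~\ref{s:ex} contains the example on linear perturbations.

\subsection{Notation and terminology}\label{s:not}
Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge1$. Unless stated otherwise, $f:M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. A point $\bar p$ is a {\it strong local minimizer} of $F$ if $F(\bar p)$ is finite and, for some $\gamma>0$, $F(p)\ge F(\bar p)+\gamma d^2(p,\bar p)$ near $\bar p$.

The Banach space $C_0^2(M)$ is the closure of the smooth compactly supported functions in the norm $\|g\|=\sup_M(|g|+\|\grad g\|+\|\Hess g\|)$. A Borel subset is {\it prevalent} \cite{HSY} if some compactly supported Borel probability measure vanishes on every translate of its complement.

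We fix a countable atlas whose charts map onto $\R^n$, and which is closed under composition with invertible affine maps having rational coefficients. ``Chart'' always means a member of this atlas. In a chart we identify points with their coordinates. The symbols $x\cdot y$, $|x|$, $\nabla$, $\nabla^2$ and $B(x,r)$ (open ball) are Euclidean, $D=\{|x|\le2\}$, and $G(x)$ is the matrix of the metric. Every point $p$ has charts in which $|p|<1$ and $G(p)$ is as close to $I$ as we wish. The function $d^2$ is smooth near the diagonal and, uniformly for nearby $x,x'\in D$,
\begin{equation}\label{exp}
\nabla_x\tfrac12d^2(x,x')=-G(x)\exp_x^{-1}x',\qquad \exp_x^{-1}x'=x'-x+O(|x'-x|^2).
\end{equation}

\section{Convex envelopes in a chart}\label{s:conv}
In this section we replace $f$ by a function whose subdifferential has a Lipschitz parametrization. We start with the standard semiconcavity of the squared distance.

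\begin{proposition}\label{semi}
For each chart there is $\kappa_0$ such that $\kappa_0|\cdot|^2-d^2(\cdot,p)$ is convex on $D$ for every $p\in D$.
\end{proposition}
\begin{proof}
Fix a small $\tau>0$. Given $x_0,p\in D$, take $z$ on a minimal geodesic from $x_0$ to $p$ with $d(x_0,z)=\tau d(x_0,p)$. Then $d^2(x,p)\le d^2(x,z)/\tau+d^2(z,p)/(1-\tau)$, with equality at $x_0$. The right side is smooth near $x_0$, and its Hessian there is bounded independently of $x_0$ and $p$. So, for large $\kappa_0$, the continuous function in the statement is locally supported from below by an affine function at every point of $D$. Hence it is convex.
\end{proof}

Fix a chart in which $f$ is finite somewhere on $D$, and a positive integer $\kappa$. Let $u$ be the largest lower semicontinuous convex minorant of the function equal to $f+\frac\kappa2|\cdot|^2$ on $D$ and to $+\infty$ elsewhere. Put $U=u+\frac12|\cdot|^2$. The map
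\[
P=(I+\partial u)^{-1}=\nabla U^*:\R^n\to D
\]
is $1$-Lipschitz; here $U^*$ is the convex conjugate. For $g\in C_0^2(M)$ put
\[
F=f+g,\qquad \widehat F=u-\tfrac\kappa2|\cdot|^2+g,\qquad W(z)=z-(1+\kappa)P(z)+\nabla g(P(z)).
\]
Then $\widehat F\le F$ on $D$. The graph of the subdifferential of $\widehat F$ is the closed set
\[
\Gamma_g=\{(x,w):w+\kappa x-\nabla g(x)\in\partial u(x)\}=\{(P(z),W(z)):z\in\R^n\}.
\]
The parameter of $(x,w)\in\Gamma_g$ is $z=w+(1+\kappa)x-\nabla g(x)$. Moreover,
\begin{equation}\label{shift}
(x,w)\in\Gamma_g\iff (x,w+\nabla(g'-g)(x))\in\Gamma_{g'}.
\end{equation}

\begin{definition}
A zero $\bar z$ of $W$ is regular if $P$ is differentiable at $\bar z$ and the derivative $W'(\bar z)$ is invertible.
\end{definition}

At a regular zero write $\bar x=P(\bar z)$, $A=P'(\bar z)$ and $H=\nabla^2g(\bar x)-(1+\kappa)I$. Then $W'(\bar z)=I+HA$. The matrix $A$ is symmetric because $P$ is a gradient. Therefore
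\[
S:=A(I+HA)^{-1}=(I+AH)^{-1}A
\]
is symmetric too. The matrix $SG(\bar x)$ is self-adjoint for the metric at $\bar x$, and it has a negative eigenvalue exactly when $S$ has one.

\begin{lemma}\label{second}
Let $\bar z$ be a regular zero with $|\bar x|<1$.
\begin{itemize}
\item[i)] As $(x,w)\to(\bar x,0)$ in $\Gamma_g$,
\[
x-\bar x=Sw+o(|w|),\qquad \widehat F(x)-\widehat F(\bar x)=\tfrac12w\cdot Sw+o(|w|^2).
\]
\item[ii)] If $S$ is positive semidefinite, then $\bar x$ is a strong local minimizer of $\widehat F$.
\item[iii)] If $\widehat F\ge\widehat F(\bar x)-\frac\lambda2d^2(\cdot,\bar x)$ on $D$ and $-\sigma<0$ is an eigenvalue of $SG(\bar x)$, then $\lambda\sigma\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Let $z=\bar z+\Delta$ be the parameter of $(x,w)$. Then $\Delta\to0$, $x-\bar x=A\Delta+o(|\Delta|)$ and $w=(I+HA)\Delta+o(|\Delta|)$. This gives the first formula. Since $U(x)=z\cdot x-U^*(z)$, the second order expansion of $U^*$ at $\bar z$ gives
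\[
U(x)-U(\bar x)-\bar z\cdot(x-\bar x)=\tfrac12\Delta\cdot A\Delta+o(|\Delta|^2).
\]
We obtain $\widehat F$ from $U$ by adding a $C^2$ function with gradient $-\bar z$ and Hessian $H$ at $\bar x$. Hence $\widehat F(x)-\widehat F(\bar x)=\frac12(I+HA)\Delta\cdot A\Delta+o(|\Delta|^2)$, which is the second formula.

ii) The subgradient inequality for $u$ gives $\widehat F\ge\widehat F(\bar x)-C|\cdot-\bar x|^2$ for some $C>0$. For $x'$ near $\bar x$, let $x$ minimize $\widehat F+4C|\cdot-x'|^2$, and put $w=8C(x'-x)$. Then $(x,w)\in\Gamma_g$, and comparison with $\bar x$ yields $|x-x'|^2\le3|x'-\bar x|^2$. Thus i) applies as $x'\to\bar x$. It gives $|x'-\bar x|=O(|w|)$ and
\[
\widehat F(x')\ge\widehat F(x)+\frac{|w|^2}{16C}\ge\widehat F(\bar x)+\frac{|w|^2}{32C}.
\]

iii) Let $SG(\bar x)y=-\sigma y$ with $y\cdot G(\bar x)y=1$. As $W'(\bar z)$ is invertible, there are $(x_t,w_t)\to(\bar x,0)$ in $\Gamma_g$ with $w_t=tG(\bar x)y+o(t)$. By i), the assumed inequality at $x_t$ reads $-\sigma t^2/2\ge-\lambda\sigma^2t^2/2+o(t^2)$.
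\end{proof}

We also need a quantitative form of differentiability. Define
\[
\beta(z,r)=r^{-1}\min_{\ell\ \mathrm{affine}}\ \sup_{B(z,r)}|P-\ell|.
\]

\begin{proposition}\label{dor}
For almost every $z\in\R^n$, $\ \sum_{j\ge1}\beta(z,2^{-j})^{n+2}<\infty$.
\end{proposition}
\begin{proof}
For a cube $Q$ let $\beta_2(Q)^2=(\operatorname{diam}Q)^{-n-2}\min_\ell\int_Q|P-\ell|^2$. Dorronsoro's theorem (\cite{Dor}; see \cite[Theorem 1.1]{Orp} for this form) states that, for a Lipschitz map, a dyadic cube $Q_0$ and a dilation factor $C\ge1$, the sum $\sum\beta_2(CQ)^2|Q|$ over dyadic cubes $Q\subset Q_0$ is finite. So $\sum_{z\in Q\subset Q_0}\beta_2(5Q)^2<\infty$ for almost every $z\in Q_0$.

Let $Q\ni z$ have side $r$, and put $\beta=\beta(z,r)\le1$. The best $L^2$ affine approximation $\ell$ on $5Q$ has Lipschitz constant bounded in terms of $n$. As $\sup_{B(z,r)}|P-\ell|\ge\beta r$, we have $|P-\ell|\ge\beta r/2$ on a ball in $5Q$ of radius comparable to $\beta r$. Hence $\beta^{n+2}\le C_n\beta_2(5Q)^2$.
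\end{proof}

\section{Random perturbations}\label{s:rand}
We now construct a random function $g=\sum_{m\ge1}g_m$ whose law does not depend on $f$. Choose a sequence of charts in which every chart occurs infinitely often. The {\it level} $g_m$ is defined in the $m$-th chart and extended by zero.

Fix a smooth $\chi:\R^n\to[0,1]$ which equals $1$ for $|x|\le n+2$ and is positive exactly for $|x|<n+3$. For $1\le i\le m$ fix smooth $\chi_{m,i}:\R^n\to[0,1]$ with $|\nabla\chi_{m,i}|\le2m$ and
\[
\chi_{m,i}(x)=1\ \text{ if }|x|\le2-\tfrac im,\qquad \chi_{m,i}(x)=0\ \text{ if }|x|\ge2-\tfrac{i-1}m.
\]
Level $m$ depends on an integer $\nu=\nu_m$, chosen below. We often omit the index $m$. Put $J=2^\nu$ and $\eps=\nu^{-2}$. The following variables are uniformly distributed, and all variables of all levels are independent:
\[
j\in\{J+1,\dots,2J\},\qquad s\in[0,1]^n,\qquad t_a\in[0,1],\qquad v,\ \xi_{a,i}\in\overline{B(0,1)},
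\]
where $a\in\Z^n$ and $1\le i\le m$. Set $r=2^{-j}$, $R=Jr$, $c_a=4r(a+s)$ and $g_m=\pi_m+\psi_m$, where
\begin{align*}
\pi_m(x)&=\eps\,\chi(x)\,v\cdot x+\eps R^2\sum_{|Ra|\le2}t_a\,\chi\Big(\frac xR-a\Big),\\
\psi_m(x)&=\sum_{|4ra|\le2}\ \sum_{i=1}^m\eps^ir\,\chi_{m,i}\Big(\frac{x-c_a}{r}\Big)\,\xi_{a,i}\cdot(x-c_a).
\end{align*}
Thus $v$ tilts $g$ on $D$. The variable $t_a$ raises $g$ on $O_a:=B(Ra,(n+3)R)$, and does so by a constant on $O_a':=B(Ra,(n+2)R)$. The function $\psi_m$ consists of nested tilts in the disjoint balls $B(c_a,2r)$, each much weaker than the one surrounding it. The $i$-th tilt has gradient of norm at most $5m\eps^ir$, so
\begin{equation}\label{psi}
|\nabla\psi_m|\le10m\eps r.
\end{equation}

For fixed $m$, the functions $\pi_m,\psi_m$ are supported in a fixed compact set and have $C^2$ norm $O(\eps)$, uniformly in the variables. We can therefore choose $\nu_1<\nu_2<\cdots$ so that, with $J_0=0$ and for all values of the variables:
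\begin{itemize}
\item[a)] $\nu_m\ge4^m$ and $J_m\,\eps_m^{(m+2)(n+2)}\ge2^m$;
\item[b)] $\|\pi_m\|+\|\psi_m\|\le2^{-m}16^{-J_{m-1}}$;
\item[c)] in the $m$-th chart, the third derivatives of $g_1+\dots+g_{m-1}$ on $D$ are bounded by $\nu_m$.
\end{itemize}
Let $\omega$ denote the collection of all variables, and $\Prob$ its completed law. The variable $\omega$ ranges over a compact metrizable space, and by b) the map $\omega\mapsto g$ is continuous into the unit ball of $C_0^2(M)$. So the law $\mu$ of $g$ has compact support.

\begin{lemma}\label{generic}
Almost surely the following holds for every chart and every $\kappa$ as in Section~\ref{s:conv}. Each zero $\bar z$ of $W$ is regular, and
\begin{equation}\label{flat}
\beta(\bar z,2^mr_m)\le\eps_m^{m+2}\quad\text{for all large }m.
\end{equation}
\end{lemma}
\begin{proof}
By countability we may fix the chart and $\kappa$. The map $P$ is not random. If the series of Proposition~\ref{dor} has sum $C_z<\infty$ at $z$, then by a)
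\[
\Prob\big(\beta(z,2^mr_m)>\eps_m^{m+2}\big)\le\frac{C_z}{J_m\eps_m^{(m+2)(n+2)}}\le C_z2^{-m}.
\]
Apply the Borel--Cantelli lemma and the theorems of Fubini and Rademacher. For almost every sequence $(j_m)$, the set $Z$ of points at which \eqref{flat} fails or $P$ is not differentiable is Lebesgue null.

Fix such a sequence and a level defined in our chart. Fix all remaining variables except the vector $v$ of that level. Then $W=W_0+\eps v$ with $W_0$ fixed and locally Lipschitz. By the area formula, $W_0(Z\cup\{\det W_0'=0\})$ is null, so almost surely it does not contain $-\eps v$. The exceptional event is a projection of a Borel set, hence measurable, and Fubini's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{affine}
Let $\omega$ satisfy the conclusion of Lemma~\ref{generic}. Fix a chart, $\kappa$, and a zero $\bar z$ of $W$ with $|\bar x|<1$. Suppose that the least eigenvalue $-\bar\sigma$ of $SG(\bar x)$ is negative. Then, for all large levels $m$ defined in this chart, there are a unit vector $e=e_m$ and numbers $b=b_m$ and $\sigma=\sigma_m$, with $\sigma_m\to\bar\sigma$, such that
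\begin{equation}\label{rel}
\big|e\cdot x+\sigma\,e\cdot G(\bar x)^{-1}w-b\big|\le\eps^{m+1}r
\quad\text{if }(x,w)\in\Gamma_{g-\psi_m}\text{ and }|x-\bar x|+|w|<mr.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar z+\Delta$ be the parameter of such a pair in $\Gamma_{g-\psi_m}$. By \eqref{psi}, $|\Delta|=O(mr)$, so $|\Delta|<2^mr$ for large $m$. By \eqref{flat} there is a matrix $A_m$ with
\[
P(\bar z+\Delta)=\bar x+A_m\Delta+O(2^m\eps^{m+2}r),\qquad|\Delta|\le2^mr.
\]
The circulation of the gradient field $P$ vanishes on circles of radius $2^mr$ about $\bar z$. Hence $A_m-A_m^T=O(\eps^{m+2})$, and we may take $A_m$ symmetric. Differentiability at $\bar z$ gives $A_m\to A$.

Let $\tilde g=g_1+\dots+g_{m-1}+\pi_m$. By c) and $\nu\le1/R$, its third derivatives on $D$ are $O(1/R)$. By b), the levels after $m$ have total gradient $O(r^2)$ on $D$, and $H_m:=\nabla^2\tilde g(\bar x)-(1+\kappa)I\to H$. So, for a vector $w_0$ independent of $\Delta$,
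\[
w=w_0+(I+H_mA_m)\Delta+O\big(2^m\eps^{m+2}r+4^mr/J\big).
\]
By a), all these errors are $o(\eps^{m+1}r)$. The matrices $S_m=A_m(I+H_mA_m)^{-1}$ are symmetric and tend to $S$, and $x-S_mw$ is constant up to $o(\eps^{m+1}r)$. Let $-\sigma$ be the least eigenvalue of $S_mG(\bar x)$, and take a unit vector $e$ with $S_me=-\sigma G(\bar x)^{-1}e$. The scalar product of $x-S_mw$ with $e$ gives \eqref{rel}.
\end{proof}

\section{Proximal Point Method for Almost Every Objective}\label{s:ppm}
This section is devoted to the following result, in which $\mu$ is the measure just constructed.

\begin{theorem}\label{main}
Let $M$ be a complete Riemannian manifold. There is a compactly supported Borel probability measure $\mu$ on the unit ball of $C_0^2(M)$ with the following property.

Let $f:M\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, let $p^0\in M$, and let $0<\lambda_k\le\bar\lambda$. Then, for $\mu$-almost every $g$, the proximal point method for $F=f+g$,
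\begin{equation}\label{ppmF}
p^{k+1}=\argmin_{p\in M}Q_k(p),\qquad Q_k:=F+\frac{\lambda_k}2d^2(\cdot,p^k),
\end{equation}
has exactly one solution at every step, and exactly one of the following holds:
\begin{itemize}
\item[i)] $d(p^k,p^0)\to\infty$;
\item[ii)] $\{p^k\}$ converges to a strong local minimizer $\bar p$ of $F$, and there is $\theta<1$ such that $d(p^{k+1},\bar p)\le\theta\,d(p^k,\bar p)$ for all large $k$.
\end{itemize}
If the level sets of $f$ are bounded, then ii) holds. The set of $g$ for which these conclusions hold is prevalent in $C_0^2(M)$.
\end{theorem}

\begin{remark}
The perturbation can be made arbitrarily small: applying the theorem to $f/\eta$ and $\lambda_k/\eta$ gives its conclusions for $f+\eta g$, for any $\eta>0$. A function as in \cite[Theorem 4.1]{BFO} is covered by passing to $\min\{f,f(q)\}$, which is lower semicontinuous. This does not change the iterates if $f(p^0)+2\eta<f(q)$.
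\end{remark}

\begin{remark}
By Fubini's theorem, for $\mu$-almost every $g$ the conclusions hold for almost every starting point. In case ii) the limit is a global minimizer as soon as all strong local minimizers of $F$ are global. Unlike {\bf h2} and {\bf h3}, this condition allows saddle points and asks for no convexity.
\end{remark}

We fix $f$, $p^0$ and $\{\lambda_k\}$, and prepare the proof with four lemmas. Each $Q_k$ is lower semicontinuous and coercive, so it has a minimizer. The set of minimizers, as a function of $(g,p^k)$, has closed graph and is locally bounded. It is therefore a singleton on a $G_\delta$ set, on which it is continuous. Thus the iterates, when unique, are Borel functions of $g$.

The following observation will be used several times.
\begin{itemize}
\item[($*$)] Let two objectives coincide outside a set $O$. Suppose that, for both, the iterates $p^1,\dots,p^k$ are unique and lie outside $O$. Then these iterates are the same for both.
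\end{itemize}
Indeed, by induction, at each step both iterates are the unique minimizer on $M\setminus O$ of the same function.

\begin{lemma}\label{unique}
Almost surely, every step of \eqref{ppmF} has a unique solution.
\end{lemma}
\begin{proof}
Suppose that $Q_k$ is the first subproblem with two minimizers $y\ne y'$, where $y\ne p^k$. Then $F(y)<F(p^k)\le\dots\le F(p^0)$, so $y$ is not an earlier iterate. Hence some set $O_a$ of some level $m$ contains $y$ and none of $y',p^1,\dots,p^k$.

Fix $k,m,a$ and all variables except $t_a$. Suppose that this situation occurs for two values $t<t'$ of $t_a$. By ($*$), $p^k$ is the same for both. The two minimal values of $Q_k$ agree, since both are attained outside $O_a$. But the minimizer in $O_a$ for $t'$ has a strictly smaller value for $t$, a contradiction. So each of the countably many triples $(k,m,a)$ contributes a null event.
\end{proof}

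In a chart, when $p^k$ and $p^{k+1}$ are close, we write
\[
w^{k+1}=\lambda_kG(p^{k+1})\exp_{p^{k+1}}^{-1}p^k.
\]

\begin{lemma}\label{conv}
Let $\omega$ satisfy the conclusion of Lemma~\ref{generic}, and let $\bar p$ be a cluster point of $\{p^k\}$. Then $p^k\to\bar p$, and $d(p^{k+1},\bar p)\le\theta d(p^k,\bar p)$ for some $\theta<1$ and all large $k$. Moreover, in any chart with $|\bar p|<1$ and for $\kappa$ large enough:
\begin{itemize}
\item[i)] $(\bar p,0)\in\Gamma_g$, and $(p^k,w^k)\in\Gamma_g$ for all large $k$;
\item[ii)] if $\bar p$ is not a strong local minimizer of $F$, then $SG(\bar p)$ has a negative eigenvalue;
\item[iii)] every negative eigenvalue $-\sigma$ of $SG(\bar p)$ satisfies $\sigma\liminf_k\lambda_k\ge1$.
\end{itemize}
Here $S$ is the matrix attached to the parameter of $(\bar p,0)$.
\end{lemma}
\begin{proof}
From $Q_k(p^{k+1})\le Q_k(p^k)$ we see that $F(p^k)$ is nonincreasing and $\sum_k\lambda_kd^2(p^{k+1},p^k)<\infty$. Also $F(\bar p)\le F(p^{k+1})$ by lower semicontinuity. Using $\lambda_k\le\bar\lambda$ and $Q_k(p^{k+1})\le Q_k(\bar p)$, we get
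\begin{equation}\label{steps}
\lambda_kd(p^{k+1},p^k)\to0,\qquad d(p^{k+1},p^k)\le d(\bar p,p^k).
\end{equation}

By Proposition~\ref{semi}, for large $\kappa$ the function $\frac\kappa2|\cdot|^2-g-\frac\lambda2d^2(\cdot,p)$ is convex on $D$ for all $p\in D$ and $0\le\lambda\le\bar\lambda$. For such $p$ and $\lambda$, let $x\in D$ minimize $Q=F+\frac\lambda2d^2(\cdot,p)$. The definition of $u$ gives
\begin{equation}\label{touch}
\widehat F\ge Q(x)-\tfrac\lambda2d^2(\cdot,p)\ \text{ on }D,\qquad\text{and hence}\qquad\widehat F(x)=F(x).
\end{equation}
So $x$ also minimizes $\widehat F+\frac\lambda2d^2(\cdot,p)$. By \eqref{exp} and \eqref{steps}, it follows that $(p^{k+1},w^{k+1})\in\Gamma_g$ whenever $p^k$ is close enough to $\bar p$. Passing to a subsequence, $(\bar p,0)\in\Gamma_g$. The parameter of this pair is a regular zero of $W$.

Take a sufficiently small ball about $\bar p$. If $k$ is large and $p^k$ is in this ball, then \eqref{steps} and Lemma~\ref{second} i) give $|p^{k+1}-\bar p|\le C|w^{k+1}|$. The right side tends to zero by \eqref{steps}, so $p^{k+1}$ is again in the ball. This proves $p^k\to\bar p$ and i).

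Let $\lambda_*=\liminf_k\lambda_k$. Passing to the limit in $F(\bar p)\le F(p^{k+1})\le Q_k(x)$ shows that $\bar p$ minimizes $F+\frac{\lambda_*}2d^2(\cdot,\bar p)$. Now ii) and iii) follow from \eqref{touch}, Lemma~\ref{second} and $\widehat F\le F$.

It remains to prove the rate. Put $y^k=p^k-\bar p$. By \eqref{exp} and Lemma~\ref{second} i),
\[
y^{k+1}=\lambda_kSG(\bar p)(y^k-y^{k+1})+o(|y^k|+|y^{k+1}|).
\]
Use an eigenbasis of $SG(\bar p)$ which is orthonormal for the metric at $\bar p$. Up to errors of the same order, the coordinate belonging to an eigenvalue $\tau$ satisfies
\[
y_\tau^{k+1}=\frac{\lambda_k\tau}{1+\lambda_k\tau}\,y_\tau^k\quad\text{if }\tau\ge0,\qquad
y_\tau^k=\Big(1-\frac1{\lambda_k|\tau|}\Big)y_\tau^{k+1}\quad\text{if }\tau<0.
\]
By iii) and $\lambda_k\le\bar\lambda$, for large $k$ all these factors have modulus at most some $\theta_0<1$. Let $\rho_k^+$ and $\rho_k^-$ be the norms of the parts of $y^k$ with $\tau\ge0$ and with $\tau<0$, and let $\rho_k=\max\{\rho_k^+,\rho_k^-\}$. Then
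\[
\rho_k^+\le\theta_0\rho_{k-1}^++o(\rho_{k-1}+\rho_k),\qquad \rho_k^-\le\theta_0\rho_{k+1}^-+o(\rho_k+\rho_{k+1}).
\]
Fix $\theta_1\in(\theta_0,1)$. For large $k$ we obtain $\rho_k\le\theta_1\max\{\rho_{k-1},\rho_{k+1}\}$. If $\rho_k>\theta_1\rho_{k-1}$ for one such $k$, then $\rho_{k+1}\ge\rho_k/\theta_1$ and, by induction, $\rho_k\to\infty$. This is impossible, so $\rho_k\le\theta_1\rho_{k-1}$ for all large $k$. Iterating the inequality for $\rho_k^-$ now gives $\rho_k^-=o(\rho_k)$. Hence $d(p^k,\bar p)=(1+o(1))\rho_k$, and any $\theta\in(\theta_1,1)$ works.
\end{proof}

We turn to the exclusion of saddle points. Fix a chart, an integer $\kappa$, and an integer $N\ge2$ so large that \eqref{exp} applies to points of $D$ with $|x-x'|\le2/N$. Fix also a ball $V\subset B(0,1)$ of diameter less than $1/N$. Let $K$ be the set of $\omega$ for which the iterates are unique, converge to a point $\bar p=\bar p(\omega)\in V$, and satisfy:
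\begin{itemize}
\item[{\bf k1)}] $p^N\in B(\bar p,1/N)$; and, whenever $p^k\in B(\bar p,1/N)$, we have $|p^{k+1}-\bar p|\le(1-1/N)|p^k-\bar p|$ and $(p^{k+1},w^{k+1})\in\Gamma_g$;
\item[{\bf k2)}] $|x-\bar p|\le N|w|$ for all $(x,w)\in\Gamma_g$ with $|x-\bar p|<1/N$ and $|w|<1/N$;
\item[{\bf k3)}] for each level $m\ge N$ defined in this chart, \eqref{rel} holds with $\bar x=\bar p$, for some unit vector $e$ and numbers $b,\sigma$ such that $1/N\le1/(\lambda_k\sigma)\le3/2$ for all $k\ge N$.
\end{itemize}
The parametrization by $z$ shows that {\bf k2} and \eqref{rel} are closed conditions on $(\omega,\bar p,e,b,\sigma)$. It follows that $K$ is a Borel set. We shall prove that $\Prob(K)=0$.

From now on, $m$ runs through the large levels defined in the fixed chart. Constants, including those in $O(\cdot)$, may depend on the data defining $K$, but not on $m$, $\omega$ or the iteration index. For $\omega\in K$, {\bf k1} implies $(\bar p,0)\in\Gamma_g$. So, if $\omega,\omega'\in K$ differ only at level $m$, then \eqref{shift} and {\bf k2} give
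\begin{equation}\label{local}
|\bar p(\omega)-\bar p(\omega')|\le N\sup_D|\nabla(g-g')|.
\end{equation}

Since the subproblems are not convex, a tiny change of $g$ near $\bar p$ could attract an early iterate. The next lemma shows that this is unlikely. For $\omega\in K$ let $a(\omega)\in\Z^n$ be the coordinatewise integer part of $\bar p/R$, so that $B(\bar p,3r)\subset O'_{a(\omega)}$. We call $\omega$ {\it tied} at level $m$ if, for $a=a(\omega)$ and some $k\ge1$,
\begin{equation}\label{tie}
p^1,\dots,p^k\notin O_a\qquad\text{and}\qquad\inf_{O_a'}Q_{k-1}\le Q_{k-1}(p^k)+4\eps r^2.
\end{equation}
Let $K_m$ be the set of $\omega\in K$ that are not tied at level $m$.

\begin{lemma}\label{ties}
$\Prob(K\setminus K_m)=O(1/J_m)$.
\end{lemma}
\begin{proof}
Fix all variables except the family $(t_a)$ of level $m$. By \eqref{local}, $\bar p$ varies by $O(\eps R)$ on the corresponding section of $K$. So $a(\omega)$ takes $O(1)$ values there. If \eqref{tie} holds, then $p^k\notin B(\bar p,3r)$, and {\bf k1} gives $k=O(\log(1/r))=O(J)$.

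Fix $a$ and $k$, and let only $t_a$ vary. Suppose that two values $t<t'$ give points of $K$ satisfying \eqref{tie}. By ($*$) they have the same $p^1,\dots,p^k$. The gap $\inf_{O_a'}Q_{k-1}-Q_{k-1}(p^k)$ is nonnegative at $t$, and is larger by $\eps R^2(t'-t)$ at $t'$. Hence $t'-t\le4r^2/R^2=4/J^2$. Summing over the $O(J)$ pairs $(a,k)$ proves the lemma.
\end{proof}

Let $\mathcal G_m$ be the $\sigma$-algebra generated by all variables except the variables $s$ and $\xi_{a,i}$ of level $m$.

\begin{lemma}\label{escape}
There is $\gamma>0$ such that $\Prob(K_m\mid\mathcal G_m)\le1-\gamma$ for all large $m$.
\end{lemma}
\begin{proof}
Fix the variables generating $\mathcal G_m$. This fixes $r$ and $g-\psi_m$. We may assume that the corresponding section of $K_m$ contains a point $\omega_0$. Let $e,b,\sigma$ be given by {\bf k3} for $\omega_0$, and put $\bar p_0=\bar p(\omega_0)$ and $G_0=G(\bar p_0)$. By {\bf k3}, $\sigma$ lies between two positive constants.

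With a probability $2\gamma>0$ depending only on $n$ and $N$, the shift $s$ places a center $c=c_a$ within distance $r/(4N)$ of $\bar p_0$. Fix such an $s$ and write $\xi_i=\xi_{a,i}$. It suffices to show that the remaining section of $K_m$ has probability $O(m^2/\nu)$, which tends to zero. By \eqref{psi} and \eqref{local}, every $\omega$ in this section satisfies
\begin{equation}\label{center}
|\bar p(\omega)-c|\le r/(2N).
\end{equation}

{\it Step 1: one of the nested balls is entered in a single jump.} Put $\varrho_i=(2-i/m)r$. An iterate with $r<|p^k-c|<2r$ satisfies $r/2\le|p^k-\bar p|\le3r$. By {\bf k1} there are fewer than $3N$ such iterates. So, for $m\ge3N$, some shell $\{\varrho_i<|x-c|<\varrho_{i-1}\}$ with $1\le i\le m$ contains no iterate. Furthermore, if $|p^l-c|\le\varrho_i$, then {\bf k1} and \eqref{center} give
\[
|p^{l+1}-c|\le(1-1/N)\varrho_i+r/N\le\varrho_i.
\]
Hence the section is the union of its subsets $E_{i,k}$, $1\le i\le m$, $k\ge0$, defined by
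\[
p^l\notin B(c,\varrho_{i-1})\ \text{ for }l<k,\qquad|p^l-c|\le\varrho_i\ \text{ for }l\ge k.
\]
Fix $i$, and fix all variables except $\xi_i$. Changing $\xi_i$ changes $g$ only in $B(c,\varrho_{i-1})$, and by at most $4\eps r^2$.

{\it Step 2: $E_{i,k}$ is nonempty for only $O(\nu)$ values of $k$.} Let $\omega\in E_{i,k}$ and $\omega'\in E_{i,k'}$ with $k<k'$. Primes will mark the objects belonging to $\omega'$. As the starting point is common, $k\ge1$. By ($*$), the two sequences agree up to the index $k-1$. Since $p'^k\notin B(c,\varrho_{i-1})$,
\[
Q'_{k-1}(p^k)\le Q_{k-1}(p^k)+4\eps r^2\le Q_{k-1}(p'^k)+4\eps r^2=Q'_{k-1}(p'^k)+4\eps r^2.
\]
Here $p^k\in B(\bar p',3r)$. Since $\omega'$ is not tied, $p'^l\in O_{a(\omega')}$ for some $l\le k$, and so $|p'^l-\bar p'|=O(R)$. By {\bf k1} and \eqref{center}, this sequence reaches $B(c,r)$ within $O(\log(R/r))=O(\nu)$ further steps. Thus $k'-k=O(\nu)$.

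{\it Step 3: the entry point must follow the saddle.} Let $\omega\in E_{i,k}$. On the ball $|x-c|\le\varrho_i$ the first $i$ tilts are linear, so
\[
\nabla\psi_m(x)=\zeta+O(\eta),\qquad\text{where}\quad\zeta:=r\sum_{h=1}^i\eps^h\xi_h,\quad\eta:=m\eps^{i+1}r.
\]
Note that $r^2\le\eps^{m+1}r\le\eta$. For $l\ge k$, \eqref{exp} gives
\[
G_0^{-1}w^{l+1}=\lambda_l(p^l-p^{l+1})+O(r^2),
\]
and in particular $|w^{l+1}|=O(r)$. By {\bf k1} and \eqref{shift}, the pair $(p^{l+1},w^{l+1}-\nabla\psi_m(p^{l+1}))$ belongs to $\Gamma_{g-\psi_m}$. It is within $O(r)$ of $(\bar p_0,0)$, so the relation \eqref{rel} for $\omega_0$ applies to it. With
\[
\alpha_l:=e\cdot p^l-b-\sigma\,e\cdot G_0^{-1}\zeta,
\]
that relation reads $\alpha_{l+1}+\sigma\lambda_l(\alpha_l-\alpha_{l+1})=O(\eta)$. By {\bf k3} the numbers $\sigma\lambda_l$ are bounded away from zero. Therefore
\[
\alpha_l=\Big(1-\frac1{\sigma\lambda_l}\Big)\alpha_{l+1}+O(\eta),\qquad l\ge k.
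\]
The factor has modulus at most $1-1/N$ for $l\ge N$, and is $O(1)$ for the at most $N$ other indices. Since $\{\alpha_l\}$ is bounded, iteration gives $\alpha_k=O(\eta)$, that is,
\begin{equation}\label{follow}
e\cdot p^k=b+\sigma\,e\cdot G_0^{-1}\zeta+O(\eta).
\end{equation}

{\it Step 4: it cannot do so.} Let $\omega,\omega'\in E_{i,k}$ with $\xi_i'=\xi_i+\tau e$ and $\tau>0$. We claim that $e\cdot(p'^k-p^k)\le0$. This is clear if $k=0$. If $k\ge1$, then $p'^{k-1}=p^{k-1}$ by ($*$). Thus $Q'_{k-1}-Q_{k-1}$ equals $\eps^ir\tau\,e\cdot(x-c)$ at both $x=p^k$ and $x=p'^k$. Adding the inequalities $Q_{k-1}(p^k)\le Q_{k-1}(p'^k)$ and $Q'_{k-1}(p'^k)\le Q'_{k-1}(p^k)$ proves the claim. On the other hand, \eqref{follow} gives
\[
e\cdot(p'^k-p^k)=\sigma\eps^ir\tau\,e\cdot G_0^{-1}e+O(m\eps^{i+1}r).
\]
Consequently $\tau=O(m\eps)$. So the set of $\xi_i$ for which $E_{i,k}$ occurs meets each line parallel to $e$ in a set of diameter $O(m\eps)$. It therefore has probability $O(m\eps)$.

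Sum over the $O(\nu)$ values of $k$, integrate over the other variables $\xi$, and sum over $i$. The result is $O(m^2\nu\eps)=O(m^2/\nu)$, as required.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}
\begin{proof}
We first show that each set $K$ is null. By Lemma~\ref{escape},
\[
\Prob(K\mid\mathcal G_m)\le1-\gamma+\Prob(K\setminus K_m\mid\mathcal G_m).
\]
The last term tends to zero in $L^1$ by Lemma~\ref{ties}. All variables of the levels before $m$ are $\mathcal G_m$-measurable, so the left side tends to the indicator ${\bf 1}_K$ in $L^2$. Hence ${\bf 1}_K\le1-\gamma$ almost surely, and $\Prob(K)=0$.

Now let $\omega$ satisfy the conclusions of Lemmas~\ref{generic} and~\ref{unique}. The iterates are unique. If i) fails, they have a cluster point $\bar p$, because $M$ is complete. By Lemma~\ref{conv} they converge to $\bar p$ at the rate stated in ii).

Suppose that $\bar p$ is not a strong local minimizer. Choose a chart with $|\bar p|<1$ and $G(\bar p)$ so close to $I$ that $|p^{k+1}-\bar p|\le\theta'|p^k-\bar p|$ for some $\theta'<1$ and all large $k$. Choose $\kappa$ as in Lemma~\ref{conv}. By \eqref{steps}, the sequence is constant after any index with $p^k=\bar p$. Together with the linear rate and Lemma~\ref{conv} i), this gives {\bf k1} for all large $N$. For all large $N$, {\bf k2} follows from Lemma~\ref{second} i), and {\bf k3} follows from Lemma~\ref{conv} ii), iii), Lemma~\ref{affine} and $\lambda_k\le\bar\lambda$. We may take $V$ with rational center and radius. So $\omega$ belongs to one of countably many null sets $K$. This proves that i) or ii) holds almost surely.

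If $f$ has bounded level sets, then so does $F$, and i) is impossible because $F(p^k)\le F(p^1)$ for $k\ge1$.

Finally, the set of $g$ satisfying the conclusions is Borel. Indeed, the iterates are Borel functions of $g$, and quadratic growth with a given constant on an open ball of given radius is a closed condition on $(g,\bar p)$. Applying what we have proved to $f+g_0$, for each $g_0\in C_0^2(M)$, shows that every translate of the complement is $\mu$-null. This is prevalence.
\end{proof}

Theorem~\ref{main} makes no assertion about one prescribed objective. For the unperturbed functions of \cite{BFO}, we record that the convergence statements of that paper also hold without the lower bound on $\lambda_k$, and with a rate. The constant $4$ below was obtained in $\R^n$ by Taylor, Hendrickx and Glineur \cite{THG}, who showed that it is optimal.

\begin{proposition}
Let $M$ be a Hadamard manifold and let $f:M\to\R$ be bounded below. Suppose that $L_f(f(q))$ is closed and that $f$ is locally Lipschitz on a neighborhood of it. Let $p^0\in L_f(f(q))$ and $0<\lambda_k\le\bar\lambda$. Then \eqref{ppm} is solvable at each step. Every resulting sequence stays in $L_f(f(q))$, and its cluster points are stationary. Under {\bf h1}--{\bf h3}, some $p^{k_0}$ lies in $L_f(c)$, the sequence converges to a minimizer, and for every minimizer $p^*$,
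\[
f(p^k)-f(p^*)\le\frac{d^2(p^{k_0},p^*)}{4T_k},\qquad T_k:=\sum_{l=k_0}^{k-1}\frac1{\lambda_l},\quad k>k_0.
\]
\end{proposition}
\begin{proof}
Each subproblem may be restricted to a compact subset of $L_f(f(q))$, so it is solvable. Put $s_k=d(p^{k+1},p^k)$ and $\gamma_{k+1}=\lambda_ks_k$. The vector $\lambda_k\exp^{-1}_{p^{k+1}}p^k$ is a generalized subgradient of $f$ at $p^{k+1}$. Its norm $\gamma_{k+1}$ tends to zero, as in \eqref{steps}. The generalized subdifferential has closed graph (see \cite[Proposition 3.1]{BFO}), so cluster points are stationary. Under {\bf h3}, $\gamma_k\to0$ also gives the index $k_0$.

For $k\ge k_0$ and $y\in L_f(c)$, {\bf h2} and the strong convexity of $d^2(\cdot,p^k)$ give
\begin{equation}\label{evi}
f(p^{k+1})-f(y)\le\tfrac{\lambda_k}2\big(d^2(y,p^k)-d^2(y,p^{k+1})-s_k^2\big)\le\gamma_{k+1}d(y,p^{k+1}).
\end{equation}
Taking $y=p^k$ gives $f(p^k)-f(p^{k+1})\ge\lambda_ks_k^2$. Taking $y=p^{k+2}$ then gives $\gamma_{k+2}\le\gamma_{k+1}$. Put $\Delta_k=f(p^k)-f(p^*)$ and $d_k=d(p^k,p^*)$. By \eqref{evi} with $y=p^*$, the quantity $2T_k\Delta_k+d_k^2$ decreases at step $k$ by at least
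\[
s_k^2+2T_k\lambda_ks_k^2=(T_{k+1}^2-T_k^2)\gamma_{k+1}^2.
\]
Summing, and using $\Delta_k\le\gamma_kd_k$, we obtain
\[
d_{k_0}^2\ge2T_k\Delta_k+d_k^2+T_k^2\gamma_k^2\ge4T_k\Delta_k.
\]
By \eqref{evi}, the distance to each minimizer is nonincreasing for $k\ge k_0$. So there is a cluster point. It is a minimizer because $T_k\to\infty$, and it is therefore the limit.
\end{proof}

\section{Example}\label{s:ex}
We show that linear functions cannot replace $\mu$ in Theorem~\ref{main}, even for a random starting point and strongly convex subproblems. Let $M=\R^2$ and $\lambda_k=1$. We construct a coercive function $f$, with $f+\frac12|\cdot|^2$ strongly convex, such that for an open set of pairs $(p^0,v)$ the method applied to $f(x)-v\cdot x$ converges to a nondegenerate saddle.

Consider the vectors
\[
u_4=(0,1),\qquad u_3=(3,1),\qquad u_2=(\tfrac12,-1),\qquad u_1=(-\tfrac72,-2).
\]
Consecutive ones have positive scalar product. So there are symmetric positive definite matrices $A_i$ with $A_iu_{i+1}=u_i$, $i=1,2,3$. The matrix $E=A_3A_2A_1+A_3A_2+A_3$ satisfies
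\begin{equation}\label{row}
E^Tu_4=u_1+u_2+u_3=(0,-2).
\end{equation}
Let $f_0(x)=x_1^2/2-x_2^2/4$, $b_i=(2^{-i},0)$ and $H_i=A_i^{-1}-I-\nabla^2f_0$. For $\tau>0$ take a smooth $\phi:\R^2\to[0,1]$, equal to $1$ near $0$ and supported in $B(0,1/100)$, with $|x||\nabla\phi|+|x|^2|\nabla^2\phi|\le\tau$. A slowly varying function of $\log|x|$ will do. For $\eta>0$ define
\[
f(x)=f_0(x)+\frac12\sum_{i=1}^3\phi(x-b_i)\,(x-b_i)\cdot H_i(x-b_i)+\eta\,\phi(x-b_0)|x-b_0|+\max\{|x|-10,0\}^4.
\]
On $B(b_i,1/100)$, $i=1,2,3$, the matrix $\nabla^2f+I$ is within $O(\tau)$ of a convex combination of the positive definite matrices $\nabla^2f_0+I$ and $A_i^{-1}$. The term containing $\eta$ is convex near $b_0$ and has Hessian $O(\eta)$ elsewhere. Choosing first $\tau$ and then $\eta$ small makes $f+\frac12|\cdot|^2$ strongly convex. Then $p^{k+1}$ is the unique solution $x$ of
\[
p^k+v\in x+\partial f(x).
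\]
At $x=b_0$ the right side is the closed ball of radius $\eta$ about $(2,0)$. Near $b_i$, $i=1,2,3$, it equals $b_{i-1}+A_i^{-1}(x-b_i)$. Hence, for all $p^0$ near $(2,0)$ and all small $v$,
\[
p^1=b_0,\qquad p^2=b_1+A_1v,\qquad p^3=b_2+A_2(A_1+I)v,\qquad p^4=b_3+Ev.
\]
By \eqref{row}, the second coordinate of $p^4$ is $-2v_2$. Near the segment $[0,1/16]\times\{0\}$ we have $f=f_0$. By induction, the later iterates stay there and satisfy
\[
p_1^{k+1}=\tfrac12(p_1^k+v_1),\qquad p_2^{k+1}=2(p_2^k+v_2)=-2v_2.
\]
So $p^k\to(v_1,-2v_2)$, a stationary point of $f(x)-v\cdot x$ with Hessian $\operatorname{diag}(1,-1/2)$.

\begin{remark}
The cutoff may instead be taken $C^2$ and piecewise polynomial in $|x|$, which makes $f$ semialgebraic. Thus the damping in the generic result of \cite{DD} cannot simply be omitted.
\end{remark}

\section{Final Remarks}
For almost every objective, a bounded proximal sequence converges linearly to a strong local minimizer, without the structural assumptions of \cite{BFO} or \cite{DD}. Two questions are left open. First, the proof uses perturbations acting at arbitrarily small scales, and controls only their $C^2$ norm. We do not know whether Theorem~\ref{main} holds for a measure carried by smooth functions. Second, the bound $\lambda_k\le\bar\lambda$, which we kept from \cite{BFO}, provides the empty shell in Lemma~\ref{escape}. We do not know whether the limit is still a local minimizer under the weaker condition $\sum_k1/\lambda_k=\infty$.

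\end{document}
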